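# Limits of Exponential Concentration for Rényi Divergence Estimation with Vanishing Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh and Póczos showed that a kernel plug-in estimator of Rényi-$\alpha$ divergence concentrates at the root-$n$ rate when both densities are $\beta$-Hölder on $[0,1]^d$ and bounded away from zero. We determine what remains of this result when the densities may vanish. We take $\alpha\in(0,1)$, their bandwidth and boundary condition, any bounded kernel of the required order, and pairs of bounded divergence in a sufficiently large Hölder ball. In this setting we find the worst-case variance up to constants and prove a sub-Gaussian inequality on the same scale.

The lower bound on the first density can be removed if and only if $\alpha\ge1/2$ and the smoothness is *at most* an explicit ceiling $\beta^*(\alpha)$. Both lower bounds can be removed if and only if $\alpha=1/2$ and $\beta\le8$. The restriction on $\alpha$ applies to every estimator with uniformly vanishing bias. The ceiling comes from the negative values of higher-order kernels: for nonnegative kernels, we prove root-$n$ concentration of the plug-in Hellinger affinity for all distributions, bandwidths and dimensions.

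## 1. Introduction

Many learning procedures use a large number of divergence estimates at once, for instance to build a Gram matrix of distributions. Exponential concentration allows all of these estimates to be controlled by a union bound. Singh & Póczos (2014a) proved that a mirror image kernel estimator $\widehat D$ of Rényi-$\alpha$ divergence satisfies

$$\mathbb P\big(|\widehat D-\mathbb E\widehat D|>\varepsilon\big)\le 2e^{-cn\varepsilon^2}\qquad\text{for all }\varepsilon>0. \tag{1}$$

We call (1) *root-$n$ concentration* when one constant $c>0$ works for the whole class of densities and all large $n$.

Their theorem requires both densities $p$ and $q$ to be bounded away from zero. They regard the bound on $p$ as technical, and suggest that it is dispensable when $q$ is uniform, which is the case of Rényi entropy. In this paper we ask when it really is dispensable. We consider $\alpha<1$, where the map $s\mapsto s^\alpha$ fails to be Lipschitz at zero.

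One might expect smoother densities to make the question easier. The opposite happens. A higher-order kernel reproduces a zero such as $p(x)=x^4$ exactly, by cancelling positive and negative contributions from nearby observations. Their noise does not cancel, and it enters the estimator where $s^\alpha$ is steepest.

**Our main contribution** is an example showing that this effect can destroy root-$n$ concentration, together with a matching upper bound. For bandwidths of order at most $n^{-1/(\beta+d)}$, and under the assumptions of Section 3, we obtain the exact order of the worst-case fluctuations. In our examples one density is uniform, so the suggested extension to Rényi entropy fails for every $\alpha<1$ once $\beta$ is large enough.

### Organization

Section 2 reviews earlier work. Sections 3 and 4 describe the model and the estimator. The results are stated in Section 5 and proved in Section 6. Section 7 evaluates the thresholds in some cases, and Section 8 concludes.

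## 2. Related Work

The closest work is Singh & Póczos (2014a). It builds on Liu et al. (2012) and was extended to other functionals by Singh & Póczos (2014b). These papers apply McDiarmid's inequality to an integrand with bounded derivatives. We go further in three ways:

1. We allow zeros, and obtain matching upper and lower bounds for every smoothness and dimension.
2. For $\alpha<1/2$, we give a bias–variance lower bound for all estimators, which the kernel estimator attains over a range of biases.
3. For nonnegative kernels, we require the integrand to be Lipschitz only in the *square roots* of the densities.

Krishnamurthy et al. (2014) study minimax rates for densities bounded below, and Berrett & Samworth (2023) give efficient nearest neighbour estimators under local smoothness and moment conditions. Sreekumar & Kato (2025) prove deviation inequalities for a Gaussian-smoothed plug-in estimator without a density lower bound. Their constants depend on the smoothing parameter, whereas our aim is the exact dependence on a shrinking bandwidth.

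Han et al. (2020) treat Shannon entropy of vanishing densities with smoothness at most two. They identify the loss of kernel nonnegativity as the obstacle to higher smoothness. For discrete power sums, the variance bounds of Jiao et al. (2017) change form at $\alpha=1/2$, and after rescaling they correspond to the first two terms of (3) below. The threshold $1/2$ is therefore expected. To our knowledge, the remaining terms, the smoothness ceiling and our tail bounds are new.

Several of our tools are borrowed. Bias–variance bounds from information inequalities are classical; see Derumigny & Schmidt-Hieber (2023). Localizing a function on a scale set by its derivatives goes back to Fefferman & Phong (1978), and related estimates for roots appear in Ghisi & Gobbino (2013) and Ray & Schmidt-Hieber (2017). For the control of a nonnegative function by its even derivatives, see MacDonald (2023). Our Theorem 3 is a Hellinger counterpart of the distribution-free $L_1$ inequality of Devroye (1991).

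## 3. Problem and Assumptions

### 3.1 Notation

Let $\mathcal X=[0,1]^d$, and let $\ell$ be the largest integer strictly below $\beta>0$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may depend on the fixed parameters and the kernel. They never depend on $n$, the bandwidth, or the pair of densities. We write $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm and use its standard properties (Vershynin, 2018, Chapter 2).

### 3.2 Problem

Fix $\alpha\in(0,1)$. From independent samples $X_1,\dots,X_n\sim p$ and $Y_1,\dots,Y_n\sim q$ we estimate

$$D_\alpha(p\|q)=\frac{\log A(p,q)}{\alpha-1},\qquad A(p,q)=\int_{\mathcal X}p^\alpha q^{1-\alpha}.$$

### 3.3 Assumptions

**Density Assumptions:** Fix $\kappa>1$ and $L,B>0$. Let $\Sigma(\lambda)$ consist of the probability densities $p\in C^\ell(\mathcal X)$ such that

- $\lambda\le p\le\kappa$;
- the derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$;
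- the derivatives of orders $1,\dots,\ell$ vanish on $\partial\mathcal X$.

Fix $\lambda_p,\lambda_q\in[0,1)$, **at least one of which is zero**, and put

$$\mathcal P=\{(p,q)\in\Sigma(\lambda_p)\times\Sigma(\lambda_q):D_\alpha(p\|q)\le B\}.$$

Our lower bounds assume $L\ge L_0(\alpha,\beta,d,\kappa,B)$. Some such condition is needed, because for small $L$ no density in the class has a zero.

We extend each density to $\mathbb R^d$ so that it is even and $2$-periodic in every coordinate. By the boundary condition, these extensions have uniformly bounded $\beta$-Hölder norms.

**Kernel Assumptions:** The kernel $K$ is bounded and supported on $[-1,1]$, with $\int K=1$ and $\int u^iK(u)\,du=0$ for $1\le i\le\ell$. Boundedness is our only addition to the kernel conditions of Singh & Póczos (2014a).

## 4. Estimator

For $h\in(0,1)$, the mirror image kernel is

$$k_h(x,y)=h^{-d}\prod_{i=1}^d\Big[K\Big(\frac{x_i-y_i}h\Big)+K\Big(\frac{x_i+y_i}h\Big)+K\Big(\frac{x_i+y_i-2}h\Big)\Big].$$

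Let $\tilde p(x)=n^{-1}\sum_ik_h(x,X_i)$, and let $\hat p$ be $\tilde p$ clipped to $[\lambda_p,\kappa]$. Define $\tilde q$ and $\hat q$ in the same way, using $\lambda_q$. Then set

$$\widehat A=\int_{\mathcal X}\hat p^{\,\alpha}\hat q^{\,1-\alpha},\qquad \widehat D=\min\Big\{B+1,\ \frac{\log\widehat A}{\alpha-1}\Big\}.$$

This is the estimator of Singh & Póczos (2014a), with a cap that keeps it finite. Capping cannot increase variance, so our lower bounds also hold without it.

Throughout, we write

$$\tau=\frac1{nh^d},\qquad M(x)=\tau+\sup_{\|y-x\|_\infty\le h}p(y).$$

The value $\tilde p(x)$ depends only on the observations in the window $W_x=\{y\in\mathcal X:\|y-x\|_\infty\le h\}$. Its mean is the convolution of the extended density with the product kernel. Hence

$$|\mathbb E\tilde p(x)-p(x)|\lesssim h^\beta,\qquad \operatorname{Var}\tilde p(x)\lesssim\tau M(x). \tag{2}$$

## 5. Main Result

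For $a\in(0,1)$, define

$$V_a=1+\tau^{2a-1}+\sum_{\substack{2\le j<\beta\\ j\text{ even}}}h^{ja}\,\tau^{a-1+1/j}, \tag{3}$$

and let $V=\mathbf 1\{\lambda_p=0\}V_\alpha+\mathbf 1\{\lambda_q=0\}V_{1-\alpha}$. The second term of (3) accounts for regions with about one observation per window. The term indexed by $j$ accounts for zeros of order $j$.

**Theorem 1 (Exact Fluctuations).** *Fix $C_0\ge1$. There are $c,h_0>0$ such that the following hold whenever $h,\tau\le h_0$ and $h^\beta\le C_0\tau$.*

*(a) For all $(p,q)\in\mathcal P$ and $\varepsilon>0$,*

$$\mathbb P\big(|\widehat D-\mathbb E\widehat D|>\varepsilon\big)\le2\exp(-cn\varepsilon^2/V).$$

*(b) If $L\ge L_0$, then $\sup_{\mathcal P}\operatorname{Var}\widehat D\asymp V/n$.*

The condition $h^\beta\le C_0\tau$ says that $h\lesssim n^{-1/(\beta+d)}$. It covers the bandwidth of Singh & Póczos (2014a) and all smaller ones with $nh^d$ large. Now define

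$$\beta^*(a)=\min\Big\{\frac{aj^2}{(1-a)j-1}:\ j\text{ even},\ (1-a)j>1\Big\}.$$

**Corollary (Smoothness Ceiling).** *Let $L\ge L_0$ and $h\asymp n^{-1/(\beta+d)}$. Then $\widehat D$ has root-$n$ concentration on $\mathcal P$ exactly in the following cases. In all other cases, $n\sup_{\mathcal P}\operatorname{Var}\widehat D$ grows as a positive power of $n$.*

| Densities allowed to vanish | Condition |
|---|---|
| $p$ only | $\alpha\ge\frac12$ and $\beta\le\beta^*(\alpha)$ |
| $q$ only | $\alpha\le\frac12$ and $\beta\le\beta^*(1-\alpha)$ |
| both | $\alpha=\frac12$ and $\beta\le8$ |

*Proof:* Here $\tau\asymp h^\beta$. The term $\tau^{2a-1}$ is bounded exactly when $a\ge1/2$. The term indexed by $j$ is unbounded exactly when $(1-a)j>1$ and $\beta>aj^2/((1-a)j-1)$. For $a\ge1/2$ this ratio exceeds $j$, so the restriction $j<\beta$ in (3) is then automatic. Finally, $\beta^*(1/2)=8$. ∎

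A different estimator cannot avoid the restriction on $\alpha$.

**Theorem 2 (All Estimators).** *Let $\lambda_p=0$ and $L\ge L_0$. There are $b_0,c,C>0$ with the following properties.*

*(a) For every $n$, any estimator $T$ of $D_\alpha$ whose absolute bias on $\mathcal P$ is at most $b\in(0,b_0]$ satisfies*

$$\sup_{\mathcal P}\operatorname{Var}T\ge \frac cn\big(1+b^{2-1/\alpha}\big).$$

*(b) Let $\alpha<1/2$, $\lambda_q>0$ and $\beta'=\min(\beta,1)$. If $Cn^{-\alpha\beta'/(\beta'+d)}\le b\le b_0$, then $\widehat D$ with a suitable bandwidth has bias at most $b$ and attains this bound up to a constant.*

In contrast, the ceiling is due to the negative values of $K$. With nonnegative kernels, smoothness plays no role.

**Theorem 3 (Nonnegative Kernels).** *Let $\mu$ be a probability measure, and let $k$ be a measurable kernel such that each $k(\cdot,y)$ is a probability density with respect to $\mu$. Put $\tilde p=n^{-1}\sum_ik(\cdot,X_i)$ and $\tilde q=n^{-1}\sum_ik(\cdot,Y_i)$, where the $2n$ observations are independent with arbitrary laws. Suppose $F:[0,\infty)^2\to\mathbb R$ satisfies*

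$$|F(u,v)-F(u',v)|\le\Lambda\sqrt{1+v^2}\,|u-u'|,\qquad |F(u,v)-F(u,v')|\le\Lambda\sqrt{1+u^2}\,|v-v'|.$$

*Then $Z=\int F(\sqrt{\tilde p},\sqrt{\tilde q})\,d\mu$ satisfies*

$$\mathbb P(|Z-\mathbb EZ|>\varepsilon)\le2\exp\Big(-\frac{n\varepsilon^2}{960\Lambda^2}\Big).$$

Taking $F(u,v)=uv$ and $\Lambda=1$ gives the unclipped Hellinger affinity $\int\sqrt{\tilde p\tilde q}$. The affinity does not depend on the dominating measure, so this includes kernel estimates on $\mathbb R^d$.

When $K$ is even and nonnegative, the theorem also covers $\widehat A$. We may take $\Lambda=2\sqrt\kappa$ if $\alpha=1/2$, and $\Lambda=2\kappa^\alpha\lambda_q^{1/2-\alpha}$ if $\alpha>1/2$ and $\lambda_q>0$.

## 6. Proof of Main Result

In Sections 6.1–6.3, the bandwidth satisfies the conditions of Theorem 1, with $h_0$ sufficiently small.

### 6.1 Lemmas

**Bound on the Clipped Power:** *Let $a\in(0,1)$ and $g(s)=\min(s_+,\kappa)^a$. For $y\ge0$ and $z\ne0$,*

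$$|g(y+z)-g(y)|\le3|z|(y+|z|)^{a-1}. \tag{4}$$

*Proof:* If $|z|\ge y/2$, use $|g(y+z)-g(y)|\le|z|^a$. Otherwise, $g$ has Lipschitz constant at most $(y/2)^{a-1}$ between the two points. ∎

The function $G(z)=z(y+z)^{a-1}$ is increasing on $z>0$, and $G(z)/z$ is decreasing. Thus $G$ is subadditive and $G(tz)\le tG(z)$ for $t\ge1$. Also $G(z)\le z^a$.

**Logarithm Bound:** *$\widehat D$ is a Lipschitz function of $\widehat A$, and $\operatorname{Var}\widehat A\lesssim\operatorname{Var}\widehat D$ on $\mathcal P$.*

*Proof:* Put $A_0=e^{-(1-\alpha)(B+1)}$ and $A_1=e^{-(1-\alpha)B}$. Then $\widehat D=\varphi(\widehat A)$, where $\varphi(s)=\log\max(s,A_0)/(\alpha-1)$ is monotone and Lipschitz.

By (2), $\mathbb E|\widehat A-A|\lesssim(h^\beta+\sqrt\tau)^{\min(\alpha,1-\alpha)}$. Since $A\ge A_1$, a median $m$ of $\widehat A$ is at least $(A_0+A_1)/2$. Therefore $|\varphi(s)-\varphi(m)|\gtrsim|s-m|$ on $[0,\kappa]$. Now $\varphi(m)$ is a median of $\widehat D$, so it lies within one standard deviation of the mean. This gives

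$$\operatorname{Var}\widehat A\le\mathbb E(\widehat A-m)^2\lesssim\mathbb E(\widehat D-\varphi(m))^2\le2\operatorname{Var}\widehat D.\qquad∎$$

The next two lemmas use the classical sublevel set estimate (see Carbery et al., 1999). If $f\in C^j$ and $|f^{(j)}|\ge H>0$ on an interval $I$, with $j\ge1$, then

$$\big|\{x\in I:|f(x)|\le s\}\big|\le C_j(s/H)^{1/j}. \tag{5}$$

In both lemmas, $f:\mathbb R\to\mathbb R$ has $\beta$-Hölder norm $O(1)$, including the suprema of its derivatives of orders $0,\dots,\ell$. The set $U$ is a closed interval of length $O(1)$.

**Packing Bound:** *For $1\le j\le\ell$ and $r>0$, let $E_r=\{x\in U:|f(x)|\le r^j|f^{(j)}(x)|\}$. Then*

$$\int_{E_r}|f^{(j)}|^{1/(\beta-j)}\lesssim r. \tag{6}$$

*Proof:* For $x$ with $f^{(j)}(x)\ne0$, set

$$\rho=\max_{j\le i\le\ell}|f^{(i)}(x)|^{1/(\beta-i)}\lesssim1,\qquad J_x=(x-c\rho,\ x+c\rho).$$

For small $c$, Taylor's theorem gives $|f^{(i)}(y)-f^{(i)}(x)|\le\rho^{\beta-i}/2$ for all $y\in J_x$ and $j\le i\le\ell$. Thus $|f^{(j)}|\le2\rho^{\beta-j}$ on $J_x$. For an index $i$ attaining the maximum, we also have $|f^{(i)}|\ge\rho^{\beta-i}/2$ on $J_x$.

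Let $0<H\le2\rho^{\beta-j}$. We claim that $\{y\in J_x:|f^{(j)}(y)|\ge H\}$ is covered by at most $2\ell$ intervals on which $|f^{(j)}|\ge H/4$. If $i=j$, take $J_x$ itself. If $i>j$, Rolle's theorem shows that $f^{(j)}$ takes each of the values $\pm H$ at most $i-j$ times on $J_x$, and the claim follows.

On the part of $E_r\cap J_x$ where $H\le|f^{(j)}|<2H$, we have $|f|\le2Hr^j$. By (5), this part has measure $O(r)$. Summing over $H=2^{1-k}\rho^{\beta-j}$, $k\ge0$, gives

$$\int_{E_r\cap J_x}|f^{(j)}|^{1/(\beta-j)}\lesssim r\rho\lesssim r|J_x|.$$

Cover the compact set $\{x\in U:|f^{(j)}(x)|\ge\epsilon\}$ by a minimal finite family of intervals $J_x$. No point lies in more than two of them, so their total length is $O(1)$. Add the bounds and let $\epsilon\to0$. ∎

**Line Bound:** *Suppose also that $f\ge0$, and define*

$$M_f=\tau+\sum_{\substack{0\le i\le\ell\\ i\text{ even}}}h^i|f^{(i)}|,\qquad w_f=\sqrt{M_f}\,\big(f+\sqrt{\tau M_f}\big)^{a-1}.$$

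*Then*

$$\sum_{i=0}^\ell h^i|f^{(i)}|\lesssim M_f \tag{7}$$

*and*

$$\int_U\Big(\frac1{2h}\int_{x-h}^{x+h}w_f\Big)^2dx\lesssim V_a. \tag{8}$$

*Proof:* For $|v|\le1$, write $f(x+hv)=P_{\rm even}(v)+P_{\rm odd}(v)+O(h^\beta)$, splitting the Taylor polynomial by parity. Nonnegativity at $\pm v$ gives

$$|P_{\rm odd}(v)|\le P_{\rm even}(v)+Ch^\beta\lesssim M_f(x).$$

All norms on polynomials of degree at most $\ell$ are equivalent, so (7) follows.

Divide the line into intervals $I$ of length $\delta h$, where $\delta$ is a small constant. By Cauchy–Schwarz, the left side of (8) is at most a constant times $\sum_IT_I$, where

$$T_I=h^{-1}\Big(\int_Iw_f\Big)^2$$

and the sum runs over the $O(1/h)$ intervals within distance $h$ of $U$.

Let $M_I$ be the value of $M_f$ at the left endpoint of $I$. By (7) and Taylor's theorem, each $h^if^{(i)}$ varies by at most $C\delta^{\beta-\ell}M_I$ on $I$. For small $\delta$, both $M_f$ and its largest summand at that endpoint therefore remain comparable to $M_I$ throughout $I$. We group the intervals according to this summand.

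If the summand is $\tau$ or $f$, then $w_f^2\lesssim M_I^{2a-1}\lesssim1+\tau^{2a-1}$ on $I$. These intervals contribute $O(1+\tau^{2a-1})$ in total.

Now fix an even $j\ge2$ and consider the intervals whose largest summand is $h^j|f^{(j)}|$. For these, $\tau\le M_I\le Ch^j$, and $f\lesssim h^j|f^{(j)}|\asymp M_I$ on $I$. Applying (6) with $r=Ch$, on a slightly larger $U$, gives

$$\sum_I\rho_I\lesssim1,\qquad\text{where }\rho_I=(M_I/h^j)^{1/(\beta-j)}. \tag{9}$$

It thus suffices to show $T_I/\rho_I\lesssim V_a$.

By (5), the increasing rearrangement of $f$ on $I$, evaluated at $u$, is at least $cM_I(u/h)^j$. Hence

$$\int_Iw_f\lesssim hM_I^{a-1/2}\int_0^1\big(v^j+\sqrt{\tau/M_I}\big)^{a-1}dv.$$

Put $\nu=1-a-1/j$. The last integral is $O((M_I/\tau)^{\nu/2})$ if $\nu>0$, and $O(\log(eM_I/\tau))$ otherwise. Consequently,

$$\frac{T_I}{\rho_I}\lesssim\Big(\frac{h^\beta}{M_I}\Big)^{1/(\beta-j)}M_I^{2a-1}\times\begin{cases}(M_I/\tau)^{\nu},&\nu>0,\\ \log^2(eM_I/\tau),&\nu\le0.\end{cases}$$

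If $\nu\le0$, the first factor absorbs the logarithm because $h^\beta\lesssim\tau$. What remains is $O(1+\tau^{2a-1})$.

If $\nu>0$, the right side is a monomial in $M_I$, so it is largest at an endpoint of $[\tau,Ch^j]$. At $\tau$ it is $O(\tau^{2a-1})$, and at $Ch^j$ it is $O(h^{ja}\tau^{-\nu})$. Both are terms of $V_a$. ∎

Partition $\mathcal X$ into cubic cells $R$ of side $1/\lfloor1/h\rfloor\in[h,2h]$, and write $R^*=R+[-h,h]^d$.

**Cell Bound:** *For $p\in\Sigma(0)$, let $w=\sqrt M\,(p+\sqrt{\tau M})^{a-1}$. Then*

$$h^{-d}\sum_R\Big(\int_Rw\Big)^2\lesssim V_a. \tag{10}$$

*Proof:* Choose a finite set $\mathcal E$ of unit vectors on which no nonzero homogeneous polynomial of degree at most $\ell$ vanishes identically. For $i\le\ell$, every partial derivative of $p$ of order $i$ is then bounded by $C\max_{e\in\mathcal E}|\partial_e^ip|$.

Let $M_e(x)$ and $w_e(x)$ be the values at $0$ of $M_f$ and $w_f$ for $f(t)=p(x+te)$. Taylor's theorem and (7) give $M\lesssim\max_eM_e$. By the properties of $G$, it follows that $w\lesssim\sum_ew_e$.

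Put $\bar w_e(x)=(2h)^{-1}\int_{-h}^hw_e(x+te)\,dt$. Since $R\subset R^*+te$ for $|t|\le h$,

$$\Big(\int_Rw_e\Big)^2\le\Big(\int_{R^*}\bar w_e\Big)^2\lesssim h^d\int_{R^*}\bar w_e^2.$$

The sets $R^*$ have bounded overlap and lie in $[-1,2]^d$. Sum over $R$, apply (8) on each line parallel to $e$, and use Fubini's theorem. ∎

For the lower bounds, fix a small cube $Q$ centered at $(\frac12,\dots,\frac12)$. Fix also a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $Q$ and to $0$ outside the concentric cube of twice the side. Define

$$p_0=\frac{(1-\chi)^{\lceil\beta\rceil}}{\int(1-\chi)^{\lceil\beta\rceil}},\qquad p_\theta=(1-\theta)p_0+\theta,\qquad p^{[j]}=\chi\cdot(x_1-\tfrac12)^j+\gamma_j(1-\chi).$$

Here $\theta\in[0,1]$, $j$ is even with $2\le j<\beta$, and $\gamma_j$ is chosen so that $\int p^{[j]}=1$.

These densities are smooth and constant near $\partial\mathcal X$. If $Q$ is small enough, they are bounded by some $\kappa'<\kappa$, and their divergences from the uniform density, in either order, are at most $B$. We choose $L_0$ so that they all belong to $\Sigma(0)$.

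**Path Bound:** *Let $q=1$, and let $\Psi(\theta)$ be either $A(p_\theta,1)$ or $D_\alpha(p_\theta\|1)$. There is $b_0>0$ such that, if $|\mathbb E_\theta T-\Psi(\theta)|\le b\le b_0$ for all $\theta$, with $b>0$, then*

$$v:=n\sup_\theta\operatorname{Var}_\theta T\gtrsim1+b^{2-1/\alpha}. \tag{11}$$

*Proof:* Since $p_0=0$ on $Q$,

$$A(p_\theta,1)\ge(1-\theta)^\alpha A(p_0,1)+|Q|\theta^\alpha\ge A(p_0,1)-\theta+|Q|\theta^\alpha.$$

As $A\le1$, both choices of $\Psi$ satisfy $|\Psi(\theta)-\Psi(0)|\ge c_1\theta^\alpha$ on some interval $[0,\theta_0]$.

The function $\theta\mapsto\mathbb E_\theta T$ is a polynomial. The Fisher information of one observation is $\int(1-p_0)^2/p_\theta\le\kappa^2/\theta$. The Cramér–Rao inequality therefore gives $|\frac d{d\theta}\mathbb E_\theta T|\le\kappa\sqrt{v/\theta}$. Integrating,

$$c_1\theta^\alpha\le2b+2\kappa\sqrt{v\theta}\qquad(0<\theta\le\theta_0).$$

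Thus $v\gtrsim\theta^{2\alpha-1}$ whenever $c_1\theta^\alpha\ge4b$. Set $b_0=c_1\theta_0^\alpha/4$, and use both $\theta=\theta_0$ and $\theta=(4b/c_1)^{1/\alpha}$. ∎

### 6.2 Concentration Bound

We prove Theorem 1(a). First replace the samples by independent Poisson processes with intensities $np$ and $nq$, keeping the normalization $1/n$. The bounds (2) still hold, and each point contributes $O(\tau)$ to $\tilde p(x)$. Since $h^\beta\lesssim\tau$, Bernstein's inequality shows that for $t\ge1$, with probability at least $1-2e^{-t}$,

$$|\tilde p(x)-p(x)|\lesssim\sqrt{\tau M(x)t}+\tau t.$$

Suppose $\lambda_p=0$, and take $a=\alpha$ in the definition of $w$. On this event, (4) gives

$$|\hat p(x)^\alpha-p(x)^\alpha|\lesssim\sqrt{t\tau}\,w(x)+\min\{1,(\tau t)^\alpha\}.$$

The last term is at most $\sqrt t\,\tau^{\min(\alpha,1/2)}$. Therefore

$$\|\hat p(x)^\alpha-p(x)^\alpha\|_{\psi_2}\lesssim\sqrt\tau\,w(x)+\tau^{\min(\alpha,1/2)}. \tag{12}$$

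If $\lambda_p>0$, the clipped power is bounded and Lipschitz, so the right side can be replaced by $\sqrt\tau$. The corresponding statements hold for $q$ with exponent $1-\alpha$.

Let $Z_R=\int_R(\hat p^\alpha\hat q^{1-\alpha}-p^\alpha q^{1-\alpha})$. All four factors are bounded. The triangle inequality, (12), (10) and the identity $\tau h^d=1/n$ yield

$$\sum_R\|Z_R\|_{\psi_2}^2\lesssim V/n. \tag{13}$$

Colour the cells by their indices modulo $m=\lceil12\kappa\rceil$ in each coordinate. For one colour, the sets $R^*$ are disjoint, and their union $U$ has volume at most $(3/m+6h)^d\le1/(2\kappa)$. The variables $Z_R$ of this colour are independent. By (13) and Hoeffding's inequality for sub-Gaussian variables, their sum $T$ satisfies

$$\mathbb P_{\rm Poi}\big(|T-\mathbb E_{\rm Poi}T|>\varepsilon\big)\le2e^{-cn\varepsilon^2/V}. \tag{14}$$

We now return to samples of fixed size. The sum $T$ depends only on the points in $U$, and $\pi=\mathbb P(X_1\in U)\le1/2$. Given their number $k$, the points of the first sample in $U$ have the same law in both models. For $k\le n$, the ratio of the probabilities of that number is

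$$\frac{\mathbb P(\mathrm{Bin}(n,\pi)=k)}{\mathbb P(\mathrm{Poi}(n\pi)=k)}=\frac{\mathbb P(\mathrm{Poi}(n(1-\pi))=n-k)}{\mathbb P(\mathrm{Poi}(n)=n)}\le C,$$

by Stirling's formula. The same is true for the second sample. Hence (14) holds in the original model, with the same centering and a larger constant in place of $2$.

Adding the $m^d$ colours gives $\|\widehat A-z\|_{\psi_2}\lesssim\sqrt{V/n}$ for a deterministic $z$. Applying the Lipschitz map $\varphi$ and centering at the mean change this bound only by a constant factor. ∎

### 6.3 Variance Bound

The upper bound in Theorem 1(b) follows by integrating the tail in part (a). For the lower bound, the Logarithm Bound lets us work with $\widehat A$. This statistic is symmetric under exchanging $(p,\alpha)$ with $(q,1-\alpha)$. It is therefore enough to take $\lambda_p=0$ and $q=1$, and to produce each term of $V_\alpha$.

Let $g(s)=\min(s_+,\kappa)^\alpha$. We have $\mathbb E\tilde q=1$ and $\operatorname{Var}\tilde q\lesssim\tau$, and the clipping of $\tilde q$ is inactive near $1$. A second-order expansion gives

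$$\mathbb E\,\hat q(x)^{1-\alpha}=1+O(\tau)\quad\text{uniformly in }x. \tag{15}$$

The arguments below apply equally when $\hat q$ is replaced by $1$, as in entropy estimation.

**The first two terms.** Let $p=p_\theta$. Since $\chi$ is Lipschitz and $h^{\lceil\beta\rceil}\lesssim\tau$, we have $M\lesssim p+\tau$. By (2),

$$|\mathbb E\tilde p-p|\lesssim\tau,\qquad\mathbb E(\tilde p-p)^2\lesssim\tau(p+\tau).$$

Where $p\le\tau$, this gives $|\mathbb Eg(\tilde p)-p^\alpha|\le\mathbb E|\tilde p-p|^\alpha\lesssim\tau^\alpha$.

Where $p>\tau$, we use

$$|g(s)-p^\alpha-\alpha p^{\alpha-1}(s-p)|\lesssim p^{\alpha-2}(s-p)^2\qquad(s\in\mathbb R).$$

For $|s-p|\le cp$ this is Taylor's theorem, which applies because $p\le\kappa'<\kappa$. For other $s$ it follows from (4). So at these points $|\mathbb Eg(\tilde p)-p^\alpha|\lesssim\tau p^{\alpha-1}\le\tau^\alpha$.

By independence of the samples and (15), $|\mathbb E_\theta\widehat A-A(p_\theta,1)|\lesssim\tau^\alpha$ for all $\theta$. The Path Bound now gives $n\sup_\theta\operatorname{Var}_\theta\widehat A\gtrsim1+\tau^{2\alpha-1}$.

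**Zeros of order $j$.** Fix an even $j$ with $2\le j<\beta$, and put

$$N=nh^{d+j}=h^j/\tau,\qquad\sigma=\sqrt{h^j\tau}.$$

If $j(1-\alpha)\le1$, the term indexed by $j$ is at most $1$. If $N$ is bounded, that term is $O(\tau^{2\alpha-1})$. So we may assume $j(1-\alpha)>1$, and it suffices to prove

$$\operatorname{Var}\widehat A\ge(c+o(1))\,n^{-1}h^{j\alpha}\tau^{\alpha-1+1/j}\qquad\text{as }h\to0,\ N\to\infty. \tag{16}$$

We prove this for the single density $p=p^{[j]}$.

Write $u=x_1-\frac12$, and let $Q'$ be the cube concentric with $Q$ of half its side. We compare $\widehat A$ with the linear statistic

$$S=\sum_{i=1}^ns(X_i),\qquad s(y)=K\Big(\frac{1/2-y_1}h\Big)\mathbf 1_{Q'}(y).$$

Because $\int v^jK(v)\,dv=0$, we have $\mathbb ES=0$. Also $\mathbb ES^2\lesssim nh^{j+1}$, and

$$\operatorname{Cov}(\widehat A,S)=\int_{\mathcal X}\mathbb E[\hat q(x)^{1-\alpha}]\,\Gamma(x)\,dx,\qquad\Gamma(x)=\mathbb E[g(\tilde p(x))S]. \tag{17}$$

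Condition on which observations fall in $W_x$ and on their values. This replaces $S$ in $\Gamma(x)$ by the centered sum $S_x=\sum_is_x(X_i)$, where

$$s_x=s\ \text{ on }W_x,\qquad s_x=-\frac{\int_{W_x}sp}{1-\int_{W_x}p}\ \text{ off }W_x.$$

If $W_x$ misses the support of $s$, then $\Gamma(x)=0$. Otherwise $|u|\le2h$ and, for small $h$, $W_x\subset Q$. The kernel reproduces polynomials of degree $j$, so

$$\mathbb E\tilde p(x)=u^j,\qquad\operatorname{Var}\tilde p(x)\lesssim\sigma^2,\qquad\mathbb ES_x^2\lesssim N.$$

For these $x$, introduce

$$z=\frac u{\sigma^{1/j}},\qquad\zeta_1=\frac{\tilde p(x)-u^j}\sigma,\qquad\zeta_2=\frac{S_x}{\sqrt N},\qquad g_\sigma(y)=\min(y_+,\kappa/\sigma)^\alpha.$$

Then

$$\frac{\Gamma(x)}{\sigma^\alpha\sqrt N}=\mathbb E\Big[\big(g_\sigma(z^j+\zeta_1)-g_\sigma(z^j)\big)\zeta_2\Big]. \tag{18}$$

The constant in (4) does not depend on $\kappa$. The difference in (18) is thus at most $3(1+|\zeta_1|)(1+z^j)^{\alpha-1}$ in absolute value. By Cauchy–Schwarz, (18) is dominated by $C(1+z^j)^{\alpha-1}$, which is integrable in $z$ because $j(1-\alpha)>1$.

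Next fix $z$, and fix $(x_2,\dots,x_d)$ in the interior of the cross-section of $Q'$. Then $u/h=zN^{-1/(2j)}\to0$. Put $m_K=\int v^jK(v)^2\,dv$, which is positive because $j$ is even. Using $\sigma\sqrt N=h^j$ and continuity of translation in $L_2$,

$$\operatorname{Cov}(\zeta_1,\zeta_2)=\int K(u/h-v)K(-v)\,v^j\,dv\longrightarrow m_K.$$

Similarly, $\operatorname{Var}\zeta_1\to m_K\|K\|_2^{2(d-1)}$ and $\operatorname{Var}\zeta_2\to2^{d-1}m_K$.

The vector $(\zeta_1,\zeta_2)$ is a sum of independent centered vectors of size $O(N^{-1/2})$. By the Lindeberg theorem, it converges in law to a centered Gaussian vector $(\xi_1,\xi_2)$ with this limiting covariance. The variable inside the expectation in (18) is at most $|\zeta_1|^\alpha|\zeta_2|$ in absolute value. It is therefore bounded in $L_{2/(1+\alpha)}$ and uniformly integrable. Since $\sigma\to0$, (18) converges to

$$\mathbb E\big[(z^j+\xi_1)_+^\alpha\,\xi_2\big]=\frac{m_K}{\operatorname{Var}\xi_1}\,\mathbb E\big[(z^j+\xi_1)_+^\alpha\,\xi_1\big]>0.$$

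The limit is positive because $y\mapsto(z^j+y)_+^\alpha$ is nondecreasing and nonconstant. If $(x_2,\dots,x_d)$ lies outside the closed cross-section, then $\Gamma(x)$ is eventually zero.

Substitute $u=\sigma^{1/j}z$ in (17), and apply (15) and dominated convergence. For some $c_2>0$,

$$\operatorname{Cov}(\widehat A,S)=(c_2+o(1))\,\sigma^{\alpha+1/j}\sqrt N.$$

Finally,

$$\operatorname{Var}\widehat A\ge\frac{\operatorname{Cov}(\widehat A,S)^2}{\mathbb ES^2}\gtrsim\frac{(h^j\tau)^{\alpha+1/j}\,h^j/\tau}{nh^{j+1}}=\frac{h^{j\alpha}\tau^{\alpha-1+1/j}}n.$$

This proves (16) and completes the proof of Theorem 1. ∎

### 6.4 Bias–Variance Bound

Theorem 2(a) is the Path Bound with $\Psi(\theta)=D_\alpha(p_\theta\|1)$.

For part (b), choose $h$ so that $\tau=c_3b^{1/\alpha}$, with $c_3$ a small constant. The assumed range of $b$ ensures $h^{\beta'}\le\tau\le h_0$. Theorem 1 then applies, and $V\asymp\tau^{2\alpha-1}\asymp b^{2-1/\alpha}$ because $h^j\le\tau$ for all $j\ge2$.

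It remains to bound the bias. Every $p\in\Sigma(0)$ is $\beta'$-Hölder, so $M\lesssim p+\tau$ and $w\lesssim\tau^{\alpha-1/2}$. The derivation of (12) is also valid for samples of fixed size. It gives $\mathbb E|\hat p^\alpha-p^\alpha|\lesssim\tau^\alpha$ and $\mathbb E|\hat q^{1-\alpha}-q^{1-\alpha}|\lesssim\sqrt\tau$. Hence $\mathbb E|\widehat D-D_\alpha|\le C\tau^\alpha\le b$ for small $c_3$. ∎

### 6.5 Bound for Nonnegative Kernels

To prove Theorem 3, we may take $\Lambda=1$. We raise both density estimates by an amount that depends on the exponential moment being bounded. For $\eta\in(0,1]$, put

$$r=1+\tilde p+\tilde q,\qquad p_\eta=\tilde p+\eta r,\qquad q_\eta=\tilde q+\eta r,\qquad Z_\eta=\int F(\sqrt{p_\eta},\sqrt{q_\eta})\,d\mu.$$

We have $\int r\,d\mu=3$, and both $1+p_\eta$ and $1+q_\eta$ are at most $2r$. Therefore

$$|Z-Z_\eta|\le2\int\sqrt{2r}\sqrt{\eta r}\,d\mu\le9\sqrt\eta. \tag{19}$$

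Write $k_i=k(\cdot,X_i)$. Let $\Delta_i$ be $Z_\eta$ minus its value after the term $k_i/n$ is deleted from $\tilde p$, and hence from $r$. The deletion lowers $p_\eta$ by at most $2k_i/n$ and $q_\eta$ by $\eta k_i/n$. Since $\sqrt s-\sqrt{s-\delta}\le\delta/\sqrt s$,

$$|\Delta_i|\le\frac1n\int k_i\sqrt{2r}\Big(\frac2{\sqrt{p_\eta}}+\frac\eta{\sqrt{q_\eta}}\Big)d\mu\le\frac5n\int k_i\sqrt{\frac r{p_\eta}}\,d\mu.$$

The second step uses $q_\eta\ge\eta r$ and $p_\eta\le2r$.

It follows that $|\Delta_i|\le5/(n\sqrt\eta)$. Because each $k_i$ is a probability density, Jensen's inequality also gives

$$\sum_{i=1}^n\Delta_i^2\le\frac{25}n\int\frac{\tilde p\,r}{p_\eta}\,d\mu\le\frac{75}n.$$

The same bounds hold for the second sample.

Write $\operatorname{Ent}(Y)=\mathbb E[Y\log Y]-\mathbb EY\log\mathbb EY$. The modified logarithmic Sobolev inequality (Boucheron et al., 2013, Theorem 6.6) applies whenever $Z_\eta-\Delta_i$ does not depend on the $i$-th observation. It states that, for all real $t$,

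$$\operatorname{Ent}(e^{tZ_\eta})\le\sum_{i=1}^{2n}\mathbb E\big[e^{tZ_\eta}(e^{-t\Delta_i}+t\Delta_i-1)\big].$$

For $|t|\le n\sqrt\eta/5$ we have $|t\Delta_i|\le1$, so the right side is at most $(150t^2/n)\,\mathbb Ee^{tZ_\eta}$. Integrating this differential inequality (Herbst's argument) gives

$$\log\mathbb Ee^{t(Z_\eta-\mathbb EZ_\eta)}\le150t^2/n\qquad\text{for }|t|\le n\sqrt\eta/5.$$

Given $0<|t|\le n/5$, choose $\eta=(5t/n)^2$. By (19),

$$\log\mathbb Ee^{t(Z-\mathbb EZ)}\le150t^2/n+18|t|\sqrt\eta=240t^2/n.$$

For $|t|>n/5$ the same bound holds, because $|Z-F(0,0)|\le1+\sqrt2$ implies $t(Z-\mathbb EZ)\le5|t|\le25t^2/n$. Chernoff's bound finishes the proof. ∎

## 7. Example

Since $((1-\alpha)j-2)^2\ge0$, we have $\beta^*(\alpha)\ge4\alpha/(1-\alpha)^2$, with equality when $1/(1-\alpha)$ is an integer. Some exact values follow.

| $\alpha$ | $1/2$ | $3/5$ | $2/3$ | $3/4$ | $4/5$ |
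|---|---|---|---|---|---|
| $\beta^*(\alpha)$ | $8$ | $108/7$ | $24$ | $48$ | $80$ |
| order $j$ of the critical zero | $4$ | $6$ | $6$ | $8$ | $10$ |

For a concrete case, let $d=1$, $\alpha=1/2$, $\lambda_p=0$ and $q=1$. Take the infinitely differentiable density $p^{[4]}$, which equals $(x-\frac12)^4$ near the midpoint.

With the kernel and bandwidth tuned to $\beta=8$, the estimator has root-$n$ concentration. Tuned to $\beta=12$, it has variance of order $n^{-12/13}$ at this same density, by (16) and Theorem 1(a). This holds for every kernel that meets our assumptions. In particular, its mean squared error is not $O(1/n)$, although $\beta>d$.

## 8. Conclusion

For $\alpha\in(0,1)$ and bandwidths of order at most $n^{-1/(\beta+d)}$, we found the worst-case fluctuations of the mirror image Rényi divergence estimator over large Hölder balls of densities that may vanish. Two separate obstacles limit the removal of the lower bound on $p$. The requirement $\alpha\ge1/2$ binds every estimator with uniformly vanishing bias. The requirement $\beta\le\beta^*(\alpha)$, at the standard bandwidth, arises from cancellation in higher-order kernels, and we have proved it only for the kernel plug-in estimator.

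## References

Berrett, T. B. and Samworth, R. J. Efficient functional estimation and the super-oracle phenomenon. *Annals of Statistics*, 2023.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Carbery, A., Christ, M., and Wright, J. Multidimensional van der Corput and sublevel set estimates. *Journal of the AMS*, 1999.

Derumigny, A. and Schmidt-Hieber, J. On lower bounds for the bias-variance trade-off. *Annals of Statistics*, 2023.

Devroye, L. Exponential inequalities in nonparametric estimation. In *Nonparametric Functional Estimation and Related Topics*, 1991.

Fefferman, C. and Phong, D. H. On positivity of pseudo-differential operators. *PNAS*, 1978.

Ghisi, M. and Gobbino, M. Higher order Glaeser inequalities and optimal regularity of roots of real functions. 2013. arXiv:1107.2694.

Han, Y., Jiao, J., Weissman, T., and Wu, Y. Optimal rates of entropy estimation over Lipschitz balls. *Annals of Statistics*, 2020.

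Jiao, J., Venkat, K., Han, Y., and Weissman, T. Maximum likelihood estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 2017.

Krishnamurthy, A., Kandasamy, K., Póczos, B., and Wasserman, L. Nonparametric estimation of Rényi divergence and friends. *ICML*, 2014.

Liu, H., Lafferty, J., and Wasserman, L. Exponential concentration for mutual information estimation with application to forests. *NIPS*, 2012.

MacDonald, S. F. Regularity preserving sum of squares decompositions. 2023. arXiv:2303.07998.

Ray, K. and Schmidt-Hieber, J. A regularity class for the roots of non-negative functions. 2017. arXiv:1510.09054.

Singh, S. and Póczos, B. Generalized exponential concentration inequality for Rényi divergence estimation. *ICML*, 2014a. arXiv:1603.08589.

Singh, S. and Póczos, B. Exponential concentration of a density functional estimator. *NIPS*, 2014b. arXiv:1603.08584.

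Sreekumar, S. and Kato, K. Deviation inequalities for Rényi divergence estimators via variational expression. 2025. arXiv:2508.09382.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
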